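# Fractional Gradient Descent under Fractional Smoothness: Tight Rates and a Logarithmic Loss at Hölder Exponent One

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional gradient descent sees a function only along the coordinate axes, yet its analysis assumes smoothness in every direction. This paper determines the cost of replacing that assumption by a $p$-Hölder condition on the coordinate-wise Caputo derivatives alone, for $0<p\le1$. First, for continuously differentiable functions that are bounded below, we show that this condition gives the gradient a dimension-free modulus of continuity from $\ell_1$ to $\ell_\infty$. We then find the worst-case cost of reaching $\|\nabla f\|_{1+1/p}\le\epsilon$. Let $N=k\Delta L^{1/p}\epsilon^{-1-1/p}$, where $k$ is the dimension, $\Delta$ the initial gap and $L$ the smoothness constant along the axes. Suppose that $N$ is large and that each terminal lies within a fixed multiple of $(|\partial_if|/L)^{1/p}$ of the current point. With the best constant learning rate ($k\ge2$) or with exact line search ($k\ge4$), fractional gradient descent needs $\Theta(N)$ iterations for fixed $p<1$ and $\Theta(N\log N)$ iterations for $p=1$. The second bound also holds for ordinary gradient descent. Among deterministic methods that use such derivatives and no function values, the optimal cost is $\Theta(N)$ for every $p$. Finally, an example shows that the corresponding fractional form of strong convexity does not exclude spurious local minima.

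## 1 Introduction

Aggarwal (2024) proved that fractional gradient descent finds stationary points of non-convex Hölder smooth functions at rate $O(1/T)$. That paper closes with several questions. One is whether its rates are tight. Another is whether smoothness and convexity can be replaced by assumptions that mention only fractional derivatives. We study both, mainly in the non-convex setting.

Throughout, $0<\alpha<1$, $0<p\le1$, $q=1+1/p$, and $f:\mathbb R^k\to\mathbb R$ is continuously differentiable. A *slice* of $f$ is a function $f_{i,x}(y)=f(x+(y-x^{(i)})e_i)$.

**Definition 1 (Normalized Caputo Derivative).** For $g\in C^1(\mathbb R)$ and a terminal $c\neq y$, let
$$
\delta_c^\alpha g(y)=\frac{{}^CD_c^\alpha g(y)}{{}^CD_c^\alpha y}=(1-\alpha)\int_0^1s^{-\alpha}g'\big(y+s(c-y)\big)\,ds .
$$
As $c\to y$ this tends to $g'(y)$, which we take as its value at $c=y$.

**Definition 2 (Fractional Smoothness).** The function $f$ is $(K,p)$-fractionally smooth if every slice $g$ satisfies
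$$
|\delta_c^\alpha g(y)-\delta_{c'}^\alpha g(y)|\le K\big(|c-y|^p+|c'-y|^p\big)\qquad\text{for all }y\text{ and all }c,c'\ne y .
$$

This condition looks too weak for a method that moves all coordinates at once. For example, $Mx^{(1)}x^{(2)}$ satisfies it with $K=0$ for every $M$. However, that function is not bounded below. We will see that a lower bound on $f$, which the non-convex theory needs anyway, restores joint smoothness up to the factor
$$
\Lambda_p(z)=\int_1^zu^{p-2}\,du=\begin{cases}\dfrac{1-z^{p-1}}{1-p},&p<1,\\[2mm] \ln z,&p=1,\end{cases}\qquad z\ge1 .
$$

Our contributions are the following, with $N$ as in the abstract.

1. We bound the variation of the full gradient of any fractionally smooth function that is bounded below (Theorem 2). The constants do not depend on the dimension. At $p=1$ the leading constant is optimal for every $k\geq2$ (Theorem 3).
2. We show that fractional gradient descent with a constant learning rate finds an $\epsilon$-stationary point of such a function in $O(N(1+\Lambda_p(N)))$ iterations (Theorem 4).
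3. Our main result is a matching lower bound for large $N$ and terminals of bounded reach, a notion defined in Section 5 (Theorem 7). It covers every constant learning rate when $k\ge2$, and exact line search when $k\ge4$. In particular, the $O(1/T)$ rate survives the weaker assumption for $p<1$ and fails by exactly one logarithm for $p=1$.
4. For deterministic methods of bounded reach that use no function values, the optimal cost is $\Theta(N)$ (Proposition 5 and Theorem 6). The logarithm therefore comes from the method and can be avoided on the same class of functions.
5. We show that strong convexity of the slices gives no guarantee on function values, however close their condition number is to $1$ (Proposition 9).

## 2 Related Work

The operator studied here comes from Shin et al. (2021). The gradient-guided terminal and the Hölder version of the method are due to Aggarwal (2024), whose non-convex proof adapts Berger et al. (2020). That theorem, which is the closest earlier result, assumes $(L,p)$-Hölder smoothness:
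$$
|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le\tfrac{L}{1+p}\|h\|_{1+p}^{1+p}\qquad\text{for all }x,h .\tag{1}
$$
Recent analyses of other fractional methods also assume a globally Lipschitz gradient (Lee et al., 2026; Partohaghighi et al., 2026).

Smoothness along the axes is the usual assumption for coordinate descent. For convex functions and $p=1$, it implies joint smoothness with constant $kL$ (Nesterov, 2012). That argument uses convexity, and we know of no earlier tight rate for full gradient steps on non-convex functions under the coordinate assumption alone. Proposition 5 is the standard analysis of greedy coordinate descent (Nesterov, 2012; Nutini et al., 2015), included for comparison.

The qualitative regularity theory is classical. In a fixed dimension, separate Hölder regularity of non-integer order implies joint regularity locally. This goes back to Bernstein; see Krantz (1983) and Journé (1988). At the endpoint, bounded pure second derivatives do not bound the mixed one (Mityagin, 1958; de Leeuw and Mirkil, 1964). The function in Theorem 3 is a version of the standard example $xy\log(x^2+y^2)$. Konovalov (1978) found a sharp bound for the mixed derivative when pure third derivatives are bounded. For optimization we need an estimate that has the correct dependence on dimension and assumes only a lower bound on $f$, so we prove one directly. Its first step is the inequality of Glaeser (1963).

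For jointly smooth functions, lower bounds of order $\epsilon^{-2}$ or arbitrarily close to it are known for steepest descent (Cartis et al., 2010) and for general algorithms in high dimension (Carmon et al., 2020). Theorem 6 adapts the one-dimensional resisting oracle of Chewi et al. (2023) to nonlocal queries. These constructions cannot give the logarithm in Theorem 7, since gradient descent needs only $O(\epsilon^{-2})$ steps when the joint smoothness constant is fixed. Our line search example contains a zigzag of the kind studied by Akaike (1959).

## 3 Relating Fractional Smoothness and Joint Smoothness

We first express Definition 2 in terms of integer derivatives.

**Definition 3.** The function $f$ is $(L,p)$-axis smooth if (1) holds whenever $h$ is parallel to a coordinate axis.

A sufficient condition is that $|g'(y)-g'(z)|\le L|y-z|^p$ for every slice $g$.

**Theorem 1.** If $f$ is $(L,p)$-axis smooth, then it is $(K,p)$-fractionally smooth with
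$$
K=\frac{L(1-\alpha)}{1+p-\alpha}.\tag{2}
$$
Conversely, a $(K,p)$-fractionally smooth function is $\big(\frac{1+p+\alpha}{1-\alpha}K,\,p\big)$-axis smooth.

*Proof.* The first statement is Aggarwal's bound, applied to slices. The converse inverts the integration by parts behind it. See Appendix A.1. ∎

For fixed $\alpha$, the two definitions thus agree up to constants. From now on we use $L$ as the parameter and define $K$ by (2).

**Theorem 2 (From the Axes to All Directions).** Suppose $f$ is $(L,p)$-axis smooth and $f^*=\inf f>-\infty$. Let $\rho(x)=\big((f(x)-f^*)/L\big)^{1/(1+p)}$. Then, for $r=\|h\|_1>0$,
$$
\|\nabla f(x+h)-\nabla f(x)\|_\infty\le Lr^p\left[16+\frac2{1+p}\,\Lambda_p\!\left(2+\frac{\rho(x)}r\right)\right].
$$
Consequently, for any $r>0$ and any $h$ with $\|h\|_1\le r$,
$$
|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le Lr^{1+p}\left[18+2\Lambda_p\!\left(2+\frac{\rho(x)}r\right)\right].\tag{3}
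$$

*Proof.* Consider the mixed difference quotient of $f$ on a square. Axis smoothness limits how fast it changes as the square grows, and the lower bound on $f$ makes it small on squares of size $\rho(x)$. See Appendix A.2. ∎

The next example shows that $\Lambda_p$ cannot be removed. Write $[U]_t=\max(-t,\min(U,t))$.

**Theorem 3.** For $0<r<R$, define
$$
\Phi(U,V)=p\int_r^Rt^{p-2}\,[U]_t\,[V]_t\,dt .
$$

1. The function $\Phi$ is continuously differentiable and $(1,p)$-axis smooth, and $|\Phi|\le R^{1+p}/2$.
2. On $[-r,r]^2$ we have $\Phi(U,V)=AUV$, where $A=p\,r^{p-1}\Lambda_p(R/r)$.
3. The function $\Phi(u,u)$ is even and nondecreasing in $|u|$. For $r\le|u|\le R/2$ it is at least $\frac p2|u|^{1+p}$.

*Proof.* This is a direct calculation. See Appendix A.3. ∎

Take $f=\Phi$, $x=0$ and $h=re_2$. The gradient changes by $pr^p\Lambda_p(R/r)$, while $\rho(0)\le R$. Letting $R/r\to\infty$ gives two conclusions in every dimension $k\ge2$. For $p=1$, the coefficient $1$ of the logarithm in Theorem 2 is optimal. For $p<1$, the best Hölder constant from $\ell_1$ to $\ell_\infty$ lies between $\frac{p}{1-p}L$ and $(16+\frac2{1-p^2})L$, so it is asymptotic to $L/(1-p)$ as $p\to1$.

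## 4 Fractionally Smooth and Non-Convex Optimization

### 4.1 Fractional Gradient Descent Method

Let $\mathcal F$ be the class of $(L,p)$-axis smooth functions on $\mathbb R^k$ with $f(0)-\inf f\le\Delta$. All methods start at $x_0=0$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|_q\le\epsilon$. Set
$$
N=k\,\Delta\,L^{1/p}\,\epsilon^{-q}.
$$
The method of Aggarwal (2024, Section 6) updates each coordinate by
$$
x_{t+1}^{(i)}=x_t^{(i)}-\eta\,\big|x_t^{(i)}-c_t^{(i)}\big|^{1-p}\,\delta^\alpha_{c_t^{(i)}}f_{i,x_t}\big(x_t^{(i)}\big),\qquad\big|x_t^{(i)}-c_t^{(i)}\big|=\lambda\,|\partial_if(x_t)|^{1/p}.\tag{4}
$$
Each terminal may lie on either side of the iterate. We take $\lambda>0$. When $p=1$ we also allow $\lambda=0$, which gives ordinary gradient descent. *Exact line search* replaces $x_{t+1}$ by a minimizer of $f$ on the line through $x_t$ and $x_{t+1}$.

### 4.2 Convergence Results

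**Theorem 4.** Let $f\in\mathcal F$ and $N\ge1$. Run (4) with the following parameters:

- $K\lambda^p\le1/2$;
- $\eta\lambda^{1-p}=\dfrac1{2k(BL)^{1/p}}$, where $B=400\,(1+\Lambda_p(N))$.

Then $x_t$ is $\epsilon$-stationary for some
$$
t\le8B^{1/p}N\le22\cdot800^{1/p}\,N\,(1+\Lambda_p(N)).
$$
This remains true if each new iterate is replaced by any point of no larger function value, as in exact line search. If $p<1$, the choice $B=160/(1-p)$ gives, for all $T$,
$$
\min_{0\le t\le T}\|\nabla f(x_t)\|_q^q\le\frac{8k(BL)^{1/p}\Delta}{T+1}.
$$

*Proof.* We use (3) in place of (1). While the gradient norm exceeds $\epsilon$, the argument of $\Lambda_p$ is at most $2+B^{1/p}N$. See Appendix B.1. ∎

Moving a single coordinate avoids the factor $\Lambda_p$.

**Proposition 5.** Let $f\in\mathcal F$, $K\lambda^p\le1/2$ and $\eta\lambda^{1-p}=\frac12(2L)^{-1/p}$. At each iteration, apply (4) only to one coordinate that maximizes $|\partial_if(x_t)|$. Then $x_t$ is $\epsilon$-stationary for some $t\le8\cdot2^{1/p}N$.

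*Proof.* Axis smoothness applies directly to each step. See Appendix B.2. ∎

## 5 Finding the Limits of Fractional Gradient Descent

Fix $W\ge1$. The *window* of coordinate $i$ at $x$ is the interval
$$
|y-x^{(i)}|\le W\big(|\partial_if(x)|/L\big)^{1/p}.
$$
A *query of reach $W$* at $x$ returns the derivative of each slice through $x$ on its whole window. This determines the gradient and all Caputo derivatives of positive order whose terminals lie in the windows. It does not return $f(x)$.

Method (4) has reach $\max(1,\lambda L^{1/p})$. Under Aggarwal's condition $K\lambda^p<1$, this is at most $\big(\frac{1+p-\alpha}{1-\alpha}\big)^{1/p}$. In this section we write
$$
c_p=4^{-q}(p/6)^{1/p},\qquad N_0=\big(12W^2/(p\,c_p)\big)^2 .
$$

### 5.1 General Deterministic Methods

**Theorem 6.** Let $k\ge1$ and $N\ge N_0$. For every deterministic algorithm that makes queries of reach $W$ at points $x_0=0,x_1,x_2,\dots$, there is $f\in\mathcal F$ for which no $x_t$ with $t\le c_pN/W$ is $\epsilon$-stationary.

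*Proof.* We answer all queries as for a linear function and then fit a member of $\mathcal F$ to the answers. See Appendix C.2. ∎

The function in this proof has the form $\psi(\sum_ix^{(i)})$ and satisfies (1) with constant $L'=k^pL$. Since $N=\Delta L'^{1/p}\epsilon^{-q}$, the theorem also shows that Aggarwal's non-convex rate has the optimal order among these algorithms under its original assumption.

### 5.2 Simultaneous Updates

The logarithmic lower bound uses only how the method acts on affine slices.

**Definition 4.** A method is a *simultaneous rule of reach $W$* if there is an odd function $\sigma$, positive on $(0,\infty)$, with the following property. At every iteration, each coordinate whose slice is affine with slope $v$ on its window is displaced by $-\sigma(v)$. Nothing is assumed about the other coordinates.

Method (4) is such a rule for every $\alpha$ and every $\eta>0$, with $\sigma(v)=\eta\lambda^{1-p}\operatorname{sgn}(v)|v|^{1/p}$. For $p=1$, so is the method of Aggarwal (2024, Section 4) with constant $\eta,\lambda$ and any $\beta$, because its term of order $1+\alpha$ vanishes on an affine window. Gradient descent and sign gradient descent with constant steps are further examples.

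**Theorem 7.** Let $N\ge N_0$ and
$$
T_0=\frac{p\,c_p}{50\,W^{1-p}}\,N\,\Lambda_p(N).
$$
Fix any simultaneous rule of reach $W$. It may depend on $k,L,p,\Delta$ and $\epsilon$.

1. If $k\ge2$, there is $f\in\mathcal F$ for which no iterate $x_t$ with $t\le T_0$ is $\epsilon$-stationary.
2. If $k\ge4$, the same holds when the rule is combined with exact line search.

*Proof.* Short steps are slow on a ramp, long steps make no progress on a ramp with bumps, and intermediate steps cycle on a multiple of $\Phi$. Exact line search zigzags on the sum of $\Phi$ and a ramp. See Appendices C.3 and C.4. ∎

**Corollary 8.** Fix $W\ge1$ and $p_0>0$, and let $p\in[p_0,1]$ and $N\ge N_0$. The worst-case number of iterations needed to reach an $\epsilon$-stationary point on $\mathcal F$ is as follows, with constants depending only on $W$ and $p_0$.

| Method of reach $W$ | General $p$ | $p=1$ |
|---|---|---|
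| Method (4), best constant parameters, $k\ge2$ | $\Theta(N\Lambda_p(N))$ | $\Theta(N\log N)$ |
| Method (4), $K\lambda^p\le\frac12$, exact line search, $k\ge4$ | $\Theta(N\Lambda_p(N))$ | $\Theta(N\log N)$ |
| Best deterministic algorithm as in Theorem 6 | $\Theta(N)$ | $\Theta(N)$ |

*Proof.* The choice $\lambda=(2L)^{-1/p}$ has reach $1$ and satisfies $K\lambda^p\le1/2$. Also $\Lambda_p(N)\ge\Lambda_p(2)\ge1/2$. Now combine Theorems 4, 6 and 7 with Proposition 5. ∎

Theorems 4 and 7 include the case $p=1$, $\lambda=0$. So on non-convex functions that are $L$-smooth along each axis, with $k\ge2$, optimally tuned constant-step gradient descent needs
$$
\Theta\!\left(\frac{kL\Delta}{\epsilon^2}\log\frac{kL\Delta}{\epsilon^2}\right)
$$
iterations as $\epsilon\to0$. Discarding all but the largest entry of each gradient removes the logarithm.

## 6 Fractionally Smooth and Strongly Convex Optimization

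Suppose the difference quotients of $g'$ lie in $[\mu,L]$. Definition 1 then gives
$$
\gamma\mu\le\frac{\delta_c^\alpha g(y)-\delta_{c'}^\alpha g(y)}{c-c'}\le\gamma L,\qquad\gamma=\frac{1-\alpha}{2-\alpha}.\tag{5}
$$
Requiring (5) of every slice is the natural fractional analogue of smoothness together with strong convexity. Here a lower bound on $f$ does not restore the usual conclusions.

**Proposition 9.** For all $0<\mu<L$, there is a coercive $f\in C^1(\mathbb R^2)$ whose slices satisfy (5) and which has a local minimizer that is not global. Method (4) remains at this point if started there.

*Proof.* Take $\Phi$ with $p=1$, $r=1$ and $\ln R>\frac{L+\mu}{L-\mu}$. For $\tau>0$, let
$$
f(U,V)=\tfrac{L+\mu}4(U^2+V^2)+\tfrac{L-\mu}2\Phi(U,V)+\tau(U-V).
$$
The slices of $\Phi$ have $1$-Lipschitz derivatives (Appendix A.3), so (5) holds. Since $\Phi$ is bounded, $f$ is coercive.

On the boundary of the quadrant $Q=\{U\ge0\ge V\}$ we have $\Phi=0$, and hence $f\ge0$. For small $\tau$ we have $f(1,-1)<0$. The minimum of $f$ over $Q$ is therefore attained at an interior point $z$, which is a local minimizer. Because $\Phi(-z)=\Phi(z)$, we have $f(-z)<f(z)$. Finally, $\nabla f(z)=0$, so (4) does not move. ∎

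## 7 Future Directions

Theorem 7 treats constant learning rates and exact line search. For other learning rate schedules and for momentum, only the lower bound of Theorem 6 applies, and we do not know how much of the logarithm they can remove. Exact line search in dimensions $2$ and $3$ is also not covered.

Theorem 6 excludes randomization, function values and distant terminals. Determining the complexity of $\mathcal F$ when these are allowed would show whether long-range fractional information helps on this class.

## A Missing Proofs in Section 3

The appendices use the following facts about the increasing function $\Lambda_p$, valid for $z,z'\ge1$:
$$
\Lambda_p(zz')\le\Lambda_p(z)+\ln z',\qquad\Lambda_p(2)\ge\tfrac12,\qquad\Lambda_p(z^{1/4})\ge\tfrac14\Lambda_p(z).\tag{6}
$$
The first two follow from $u^{-2}\le u^{p-2}\le u^{-1}$ for $u\ge1$. The third holds because $s\mapsto\Lambda_p(e^s)$ is concave and vanishes at $0$. For $p<1$ we also have $\Lambda_p\le1/(1-p)$.

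### A.1 Proof of Theorem 1

Definition 2 is equivalent to
$$
|\delta_c^\alpha g(y)-g'(y)|\le K|c-y|^p\qquad\text{for all slices }g\text{ and all }c,y.\tag{7}
$$
One direction follows by letting $c'\to y$, and the other from the triangle inequality.

By reflection it suffices to consider $c=y+h$ with $h>0$. Define
$$
\zeta(h)=g(y+h)-g(y)-hg'(y),\qquad E(h)=\int_0^hu^{-\alpha}\zeta'(u)\,du=\frac{h^{1-\alpha}}{1-\alpha}\big(\delta^\alpha_{y+h}g(y)-g'(y)\big).
$$
Since $\zeta(u)=o(u)$ and $E(0)=0$, integration by parts gives
$$
E(h)=h^{-\alpha}\zeta(h)+\alpha\int_0^hu^{-\alpha-1}\zeta(u)\,du,\qquad\zeta(h)=h^\alpha E(h)-\alpha\int_0^hu^{\alpha-1}E(u)\,du .
$$
If $|\zeta(u)|\le\frac L{1+p}u^{1+p}$, the first identity gives $|E(h)|\le\frac{L}{1+p-\alpha}h^{1+p-\alpha}$. This is (7) with the constant (2).

Conversely, (7) says that $|E(u)|\le\frac K{1-\alpha}u^{1+p-\alpha}$. The second identity then gives $|\zeta(h)|\le\frac K{1-\alpha}\big(1+\frac\alpha{1+p}\big)h^{1+p}$, as claimed. ∎

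### A.2 Proof of Theorem 2

Replacing $f$ by $(f-f^*)/L$, we may assume that $L=1$ and $f^*=0$.

**Step 1: growth of $f$.** Let $\tau>0$ and $s=(f(y)+\tau)^{1/(1+p)}$. Moving a distance $s$ downhill along axis $i$ gives
$$
0\le f(y)-s|\partial_if(y)|+s^{1+p}\le2s^{1+p}-s|\partial_if(y)| .
$$
Thus $|\partial_if(y)|\le2s^p$, so every partial derivative of $(f+\tau)^{1/(1+p)}$ is bounded by $2$ in absolute value. Letting $\tau\to0$ yields
$$
|\rho(y)-\rho(z)|\le2\|y-z\|_1 .\tag{8}
$$

**Step 2: mixed differences.** Fix $i\ne j$. For $a,b\in\{-1,1\}$, write $z_{ab}=y+ate_i+bte_j$, and define
$$
m_y(t)=\frac1{4t^2}\sum_{a,b}ab\,f(z_{ab}).
$$
Differentiating in $t$ gives
$$
\begin{aligned}
4t^3m_y'(t)={}&\sum_{a,b}ab\,\big[f(y+bte_j)-f(z_{ab})+at\,\partial_if(z_{ab})\big]\\
&+\sum_{a,b}ab\,\big[f(y+ate_i)-f(z_{ab})+bt\,\partial_jf(z_{ab})\big].
\end{aligned}
$$
Here the inserted terms $f(y+bte_j)$ and $f(y+ate_i)$ cancel on summing over $a$ and $b$, respectively. Each of the eight brackets is a Taylor remainder at $z_{ab}$ for a displacement of length $t$ along an axis. Therefore
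$$
|m_y'(t)|\le\tfrac2{1+p}\,t^{p-2}.
$$

Now let $y$ lie on the segment from $x$ to $x+h$, and put $R=\rho(x)+2r$. By (8) we have $\rho(y)\le R$, and $\rho\le5R$ at the four points $z_{ab}$ with $t=R$. At those points $0\le f\le25R^{1+p}$, so $|m_y(R)|\le13R^{p-1}\le13r^{p-1}$. Integrating $m_y'$ from $r$ to $R$ gives
$$
|m_y(r)|\le r^{p-1}\Big[13+\tfrac2{1+p}\Lambda_p(R/r)\Big].\tag{9}
$$

**Step 3: from differences to gradients.** Let $d_i(y)=\frac{f(y+re_i)-f(y-re_i)}{2r}$. Axis smoothness gives $|d_i-\partial_if|\le r^p$ everywhere. For $j\ne i$,
$$
\partial_jd_i(y)-m_y(r)=\frac{(\partial_jf-d_j)(y+re_i)-(\partial_jf-d_j)(y-re_i)}{2r},
$$
which has absolute value at most $r^{p-1}$.

For $j=i$, adding two Taylor remainders shows that $|g'(s)-g'(s')|\le2|s-s'|^p$ on every slice. Hence $|\partial_id_i|\le2r^{p-1}$.

Combining these bounds with (9), along the segment we have
$$
\|\nabla d_i\|_\infty\le r^{p-1}\Big[14+\tfrac2{1+p}\Lambda_p(R/r)\Big].
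$$
Multiplying by $\|h\|_1=r$ bounds $|d_i(x+h)-d_i(x)|$. Replacing $d_i$ by $\partial_if$ at both ends costs at most $2r^p$. Since $R/r=2+\rho(x)/r$, the first claim follows.

**Step 4: the remainder.** Let $\omega(s)=s^p[16+2\Lambda_p(2+\rho(x)/s)]$. If $\|h\|_1\le r$, the left side of (3) is at most
$$
\int_0^{\|h\|_1}\omega(s)\,ds\le r\int_0^1\omega(sr)\,ds .
$$
By (6), $\omega(sr)\le r^p[16+2\Lambda_p(2+\rho(x)/r)+2\ln(1/s)]$ for $0<s\le1$. Integrating gives (3). ∎

### A.3 Proof of Theorem 3

Differentiation under the integral gives
$$
\partial_U\Phi(U,V)=p\int_r^R\mathbf 1_{\{t>|U|\}}\,t^{p-2}[V]_t\,dt,
$$
which is continuous in $(U,V)$. Since $|[V]_t|\le t$,
$$
|\partial_U\Phi(U,V)-\partial_U\Phi(U',V)|\le\big||U|^p-|U'|^p\big|\le|U-U'|^p .
$$
The same holds with the variables exchanged. Also $|\Phi|\le p\int_0^Rt^p\,dt\le R^{1+p}/2$. This proves part 1.

On $[-r,r]^2$ neither variable is clipped, which proves part 2.

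For part 3, note that $[u]_t^2$ is even and nondecreasing in $|u|$. If $r\le|u|\le R/2$, restricting the integral to $[|u|,2|u|]$ gives $\Phi(u,u)\ge p|u|^{1+p}\Lambda_p(2)\ge\frac p2|u|^{1+p}$. ∎

## B Missing Proofs in Section 4

Write $\tau=\eta\lambda^{1-p}$. By (7) and $K\lambda^p\le1/2$, the displacement in (4) is
$$
h^{(i)}=-\tau\,\theta_i\operatorname{sgn}(\partial_if(x_t))\,|\partial_if(x_t)|^{1/p}\qquad\text{for some }\theta_i\in[\tfrac12,\tfrac32].\tag{10}
$$

### B.1 Proof of Theorem 4

Suppose that $f(x_t)\le f(x_0)$ and $G=\|\nabla f(x_t)\|_q>\epsilon$. By (10) and Hölder's inequality,
$$
\langle\nabla f(x_t),h\rangle\le-\tfrac\tau2G^q,\qquad\|h\|_1\le r:=2\tau k^{1/q}G^{1/p}.
$$
Since $(2\tau k)^p=1/(BL)$, we have $Lr^{1+p}=2\tau G^q/B$. It follows that
$$
\left(\frac{\rho(x_t)}r\right)^{1+p}\le\frac{B\Delta}{2\tau\epsilon^q}=B^qN,\qquad\text{so}\qquad\frac{\rho(x_t)}r\le B^{1/p}N .
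$$
By (3), we obtain
$$
f(x_t+h)\le f(x_t)-\tfrac\tau4G^q,\tag{11}
$$
provided that
$$
B\ge144+16\Lambda_p(2+B^{1/p}N).\tag{12}
$$

We now check (12). If $p\le1/2$, then $\Lambda_p\le2$ and $B\ge400$ suffices. If $p>1/2$, then $2+B^{1/p}N\le3B^2N$. By (6), the right side of (12) is then at most $162+16\Lambda_p(N)+32\ln B$. The first two terms sum to at most $B/2$, and $32\ln B\le B/2$ for $B\ge400$.

By induction, (11) holds until an $\epsilon$-stationary point is reached. The induction is unaffected if $x_t+h$ is replaced by a point of no larger value. The number of such steps is at most $4\Delta/(\tau\epsilon^q)=8B^{1/p}N$.

The second form of the bound is immediate for $p=1$. For $p<1$, it follows from $8e<22$ and
$$
(1+\Lambda_p(N))^{(1-p)/p}\le\Big(\frac2{1-p}\Big)^{(1-p)/p}\le2^{1/p}e,
$$
where we used $-(1-p)\ln(1-p)\le p$.

Finally, for $p<1$ the choice $B=160/(1-p)$ satisfies $B\ge144+16\Lambda_p(z)$ for all $z\geq1$. Then (11) holds at every step, and summing over $0\le t\le T$ proves the last claim. ∎

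### B.2 Proof of Proposition 5

Let $v=\|\nabla f(x_t)\|_\infty$, and let $s$ be the length of the step. By (10), $s\ge\frac\tau2v^{1/p}$ and $Ls^p\le v/2$. Axis smoothness shows that $f$ decreases by at least $s(v-Ls^p)\ge\frac\tau4v^q$. If $x_t$ is not $\epsilon$-stationary, then $v^q>\epsilon^q/k$. There are therefore at most $4k\Delta/(\tau\epsilon^q)=8\cdot2^{1/p}N$ such steps. ∎

## C Missing Proofs in Section 5

### C.1 Parameters and a Ramp with Bumps

Dividing $f$, $\epsilon$ and $\Delta$ by $L$ preserves $N$, the windows and the classes of methods. We therefore take $L=1$. Set
$$
v=2\epsilon k^{-1/q},\qquad\ell=(2v)^{1/p},\qquad w=W\ell,\qquad r=(6/p)^{1/p}w,\qquad R=(\Delta/2)^{1/(1+p)} .
$$
Then $\ell\le w\le r/6$, and a coordinate with slope $\pm v$ has a window of radius at most $w$. Substituting the definitions and using $N\ge N_0$, we find
$$
pr^p=12W^pv,\qquad\frac\Delta{vr}=\frac{2c_pN}W\ge\frac{24}p,\qquad\Big(\frac Rr\Big)^{1+p}=\frac{p\,c_pN}{12W^{1+p}}\ge\sqrt N .\tag{13}
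$$
In particular, $vw\le p\Delta/144$ and $R/r\ge N^{1/4}\ge2$.

Let $\Phi$ and $A$ be as in Theorem 3 for these $r$ and $R$. Then $|\Phi|\le\Delta/4$. Define
$$
u_0=\frac vA=\frac r{12W^p\Lambda_p(R/r)} .
$$
By (6) and (13), we have $u_0\le r/6$ and $\Delta/(vu_0)\ge6c_pW^{p-1}N\Lambda_p(N)$. Hence
$$
T_0\le\frac{p\Delta}{300\,vu_0}.\tag{14}
$$

**Lemma 10.** Let $0=z_0<z_1<\dots<z_n$. Call a gap $[z_j,z_{j+1}]$ *short* if its length is at most $r$, and suppose the short gaps have total length at most $\Delta/(2v)$. Then there is $\psi$ such that $f(x)=\psi(\sum_ix^{(i)})$ belongs to $\mathcal F$, and $\psi'=-v$ on $(-\infty,0]$ and on every interval $[z_j-w,z_j+w]$.

*Proof.* Let $\psi'=-v$, with two kinds of exception.

- In each gap that is not short, $\psi'$ rises linearly to $v$ on $[z_j+w,z_j+w+\ell]$. It stays at $v$, and then falls linearly to $-v$ on $[z_{j+1}-w-\ell,z_{j+1}-w]$.
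- On $[z_n+w,z_n+w+\ell]$, it rises linearly to $0$, and it is $0$ afterwards.

Since $2v=\ell^p$,
$$
|\psi'(z)-\psi'(z')|\le\ell^p\min(1,|z-z'|/\ell)\le|z-z'|^p .\tag{15}
$$
The slices of $f$ are translates of $\psi$, so $f$ is $(1,p)$-axis smooth.

Across a gap of length $D>r$, the function $\psi$ changes by $v(D-4w-2\ell)\ge0$. Inside such a gap, and beyond $z_n$, it falls at most $v(w+\ell)$ below its value at the left endpoint. Therefore $\psi(0)-\inf\psi\le\Delta/2+2vw\le\Delta$. ∎

### C.2 Proof of Theorem 6

Let $T=\lfloor c_pN/W\rfloor$. Run the algorithm with the answers of the linear function $-v\sum_ix^{(i)}$, which produces points $x_0,\dots,x_T$. Let $0=z_0<\dots<z_n$ be the distinct nonnegative values among the sums $\sum_ix_t^{(i)}$.

By (13), the short gaps have total length at most $Tr\le\Delta/(2v)$. The function of Lemma 10 gives the same answers as the linear function at all these points, so the algorithm makes the same queries on it. At each of them, $\|\nabla f\|_q=vk^{1/q}=2\epsilon$. ∎

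### C.3 Proof of Theorem 7, Part 1

Let $s=\sigma(v)$ and $D=ks$.

**Case 1: $D\le6u_0$ or $D>r$.** Take $z_j=jD$ for $0\le j\le T_0$. Either no gap is short, or by (14) the gaps have total length at most $6u_0T_0\le\Delta/(2v)$. So Lemma 10 applies. On its function, induction gives $x_t=(ts,\dots,ts)$ and $\|\nabla f(x_t)\|_q=2\epsilon$ for all $t\le T_0$.

**Case 2: $6u_0<D\le r$.** Let $m=\lfloor k/2\rfloor$, so that $k/3\le m\le k/2$. Then $u=ms/2$ satisfies $u_0\le u\le r/4$. Choose disjoint sets $I,J$ of $m$ coordinates each, and put
$$
f(x)=\frac{u_0}u\,\Phi(U,V),\qquad U=u+\sum_{i\in I}x^{(i)},\qquad V=u+\sum_{i\in J}x^{(i)} .
$$
Each slice of $f$ is either constant or a translated slice of $\Phi$ multiplied by $u_0/u\le1$. Since $|\Phi|\le\Delta/4$, we have $f\in\mathcal F$.

Suppose $U=V=\pm u$. Because $u+w\le r$, every slice with index in $I\cup J$ is affine on its window, with slope $\pm Au_0=\pm v$. These coordinates move by $\mp s$, which changes $U$ and $V$ to $\mp u$. The pair $(U,V)$ therefore cycles forever. As $q\ge2$,
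$$
\|\nabla f(x_t)\|_q=(2m)^{1/q}v\ge2\epsilon\sqrt{2/3}>\epsilon\qquad\text{for all }t .\qquad∎
$$

### C.4 Proof of Theorem 7, Part 2

**The function.** Let $b=p\Delta/(32v)$, so that $\ell\le w\le b/2$. Define a convex function $\psi$ with $\psi(0)=0$ as follows. Its derivative equals $-v$ up to $b$, rises linearly to $0$ on $[b,b+\ell]$, and is $0$ afterwards. Then (15) holds, and $\inf\psi\ge-p\Delta/16$.

Let $m=\lfloor k/4\rfloor\ge k/7$. Choose disjoint sets of coordinates $I,J,H$ of sizes $m,m,2m$, and put
$$
f(x)=\Phi(U,V)+\psi(Z),\qquad U=u_0+\sum_{i\in I}x^{(i)},\quad V=u_0+\sum_{i\in J}x^{(i)},\quad Z=\sum_{i\in H}x^{(i)} .
$$
Each coordinate enters at most one of $U,V,Z$, so $f$ is $(1,p)$-axis smooth. Its initial gap is at most $\Delta/2+\Delta/16$. Thus $f\in\mathcal F$.

**The trajectory.** We claim that
$$
U_t=V_t=(-1)^tu_0,\qquad Z_t=4u_0t\qquad\text{for }0\le t\le T_0 .\tag{16}
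$$
By (14), $4u_0T_0\le b/2$. At any point satisfying (16), the $4m$ slices with index in $I\cup J\cup H$ are therefore affine on their windows, with slopes of magnitude $v$. The gradient norm there is $(4m)^{1/q}v\ge2\epsilon\sqrt{4/7}>\epsilon$. It remains to prove (16).

The claim holds for $t=0$. Assume it holds for some $t$ with $t+1\le T_0$. Since $\Phi(-U,-V)=\Phi(U,V)$, we may suppose that $U_t=V_t=u_0$. The rule proposes the displacement $-\sigma(v)$ on $I\cup J$ and $\sigma(v)$ on $H$. The search line can thus be parametrized by $u\in\mathbb R$, with $U=V=u$ and $Z=Z_t+2(u_0-u)$. The line search minimizes
$$
F(u)=\Phi(u,u)+\psi\big(Z_t+2(u_0-u)\big)-\psi(Z_t).
$$
By convexity of $\psi$,
$$
F(u)\ge\Phi(u,u)+2v(u-u_0).
$$
Equality holds for $u\ge-u_0$, because then $Z\le4u_0(t+1)\le b$. We consider three ranges of $u$.

- If $|u|\le r$, then $F(u)\ge A(u+u_0)^2-3vu_0$, and $F(-u_0)=-3vu_0$.
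- If $r\le|u|\le R/2$, Theorem 3 and (13) give $\Phi(u,u)\ge\frac p2r^p|u|\ge6v|u|$. Hence $F(u)\ge4v|u|-2vu_0>0$.
- If $|u|\ge R/2$, Theorem 3 gives $\Phi(u,u)\ge\frac p2(R/2)^{1+p}\ge p\Delta/16$. Since $\inf\psi\ge-p\Delta/16$ and $\psi(Z_t)\le0$, we get $F(u)\ge0$.

So $u=-u_0$ is the unique global minimizer on the line. At that point $Z=Z_t+4u_0$, which proves (16) for $t+1$. ∎
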